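\documentclass[journal,a4paper,oneside,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\fS}{\mathfrak{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\UU}{\boldsymbol{U}}
\newcommand{\VV}{\boldsymbol{V}}
\newcommand{\WW}{\boldsymbol{W}}
\newcommand{\XX}{\boldsymbol{X}}
\newcommand{\YY}{\boldsymbol{Y}}
\newcommand{\ZZ}{\boldsymbol{Z}}
\newcommand{\hZ}{\widehat{Z}}
\newcommand{\oH}{\overline{H}}
\newcommand{\uH}{\underline{H}}
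\newcommand{\e}{\varepsilon}
\newcommand{\markov}{\leftrightarrow}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\plimsupn}{\operatorname*{p-limsup}_{n\to\infty}}
\newcommand{\pliminfn}{\operatorname*{p-liminf}_{n\to\infty}}
\newcommand{\ROP}{\mathcal{R}_{\mathrm{OP}}}
\newcommand{\RIT}{\mathcal{R}^{\mathrm{DSC}}_{\mathrm{IT}}}
\newcommand{\RDSC}{\mathcal{R}^{\mathrm{DSC}}_{\mathrm{CRNG}}}
\newcommand{\RMDC}{\mathcal{R}^{\mathrm{MDC}}_{\mathrm{CRNG}}}
\allowdisplaybreaks

\title{A Short Proof of the Multi-Letter Rate-Distortion Region\\
 for Distributed Source Coding and Multiple Description Coding\\
 with Side Information at Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Muramatsu's multi-letter characterization
of the rate-distortion region of a network that contains distributed source
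coding, multiple description coding, and source coding with side information
at decoders. The network has finitely many terminals, the sources are general
with standard Borel alphabets, the auxiliary alphabets are finite at each
block length, and the probability of excess distortion is required to vanish.
The code is the original one, built from constrained-random number generators.
We bound its probability of success by one application of Jensen's inequality,
in the manner of Yassaee, Aref, and Gohari, to all encoders and decoders at
once. After this step only pairwise collision probabilities remain. The proof
needs no covering lemma, leftover hash lemma, Slepian--Wolf theorem, or
estimate of variational distance.
\end{abstract}

\section{Introduction}

This paper gives a short, self-contained proof of the main theorem of
Muramatsu \cite[Theorem 1]{M24}. The theorem concerns a network in which each
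encoder observes one of several correlated sources, and each decoder receives
some of the codewords together with its own side information. It states that
the rate-distortion region equals each of three multi-letter regions defined
by spectral entropy rates. The sources need not be stationary or ergodic.

The network contains the distributed coding problems of Slepian and Wolf
\cite{SW73} and of Berger and Tung \cite{B78,T78}, the multiple description
problem \cite{EC82,ZB87}, and the side information problems of Wyner and Ziv
\cite{WZ76} and of Heegard and Berger \cite{HB85}. For general sources, several
special cases had been solved earlier by information-spectrum methods
\cite{MK95,IM02,YQ06,MU12}.

The difficult part of the theorem is achievability. The proof in
\cite[Section IX and Appendices C--G]{M24} compares the distribution produced
by the encoders with an ideal one in variational distance. On the encoder side
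it uses a multivariate balanced-coloring (leftover hash) lemma, proved by a
second-moment computation and applied to a typical set, and a telescoping
inequality to combine the encoders. On the decoder side it uses a multivariate
collision-resistance lemma, a second typical set, and a comparison of
stochastic and deterministic decisions. The method of output statistics of
random binning \cite{YAG14,YAG13b} has the same two parts: an approximation
theorem for bin indices and a Slepian--Wolf theorem.

The work closest to our argument is that of Yassaee, Aref, and Gohari. In
\cite{YAG13a} they introduced the idea of bounding the probability of success
of stochastic encoders and decoders by Jensen's inequality for the function
$1/(t_1\cdots t_m)$. They applied it to the Berger--Tung, Heegard--Berger, and
multiple description problems, using codebooks drawn from marginal
distributions, and obtained bounds in terms of information densities. In
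\cite[Theorem 2]{YAG13b} they applied it to a decoder that samples from a bin,
and our estimate for the decoders is the one found there. The encoder side of
\cite{YAG13b}, however, still rests on an approximation theorem proved by
truncation and a variance bound. Other one-shot tools, which also give bounds
in terms of information densities and are not used here, are the Poisson
matching lemma \cite{LA21,LL24} and the covering lemmas of \cite{LYV19}.

Our observation is that the approximation step can be dropped. Average first
over the bin index that the terminals share. The normalizing constants of all
encoders and decoders then become masses of bins around one common point. They
occur only in a denominator, so upper bounds on their means are enough, and
these means are sums of collision probabilities. This gives the following.
\begin{itemize}
 \item A one-shot bound for the whole network in terms of conditional
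 probabilities (Theorem \ref{thm:oneshot}). It assumes the Markov conditions of
 \cite{M24} and finite auxiliary alphabets. Its proof consists of one use of
 Jensen's inequality and the expansion of two products.
 \item Achievability as an immediate consequence of this bound and the
 definition of the spectral entropy rates. The case where an inf-entropy rate
 is zero, in which the strict inequalities of \cite[Theorem 3]{M24} cannot
 hold, needs no separate treatment.
\end{itemize}
The code is that of \cite{CRNG,M24}. The converse and the comparison of the
multi-letter regions use the same choices of auxiliary sources as \cite{M24},
and we prove them directly. The single-letter examples and the Jana--Blahut
variant in \cite{M24} are not revisited.

Section \ref{sec:notation} fixes the notation, and Section \ref{sec:regions}
defines the regions and states the theorem. Sections \ref{sec:converse} and
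\ref{sec:inclusion} prove the two easy inclusions. Section \ref{sec:code}
describes the code and deduces achievability from the one-shot bound, which is
proved in Section \ref{sec:proof}. The Appendix, on which the main theorem does
not depend, extends the bound to the hash ensembles of \cite{M24}, which include
sparse matrices.

\section{Definitions and Notations}
\label{sec:notation}

All index sets are finite and logarithms have base $2$. For an index set $\A$ we
write $w_{\A}\equiv\{w_i\}_{i\in\A}$ for a tuple and
$\M_{\A}\equiv\prod_{i\in\A}\M_i$ for a product of sets. The symbol
$\chi(\cdot)$ is the indicator of a statement.

A general source $\UU\equiv\{U^n\}_{n=1}^{\infty}$ is an arbitrary sequence of
random variables. As in \cite{M24}, the alphabets $\W_i^n$ of the auxiliary
variables are finite for each $n$, while the alphabets $\X_i^n$, $\Y_j^n$, and
$\Z_k^n$ of the sources, side information, and reproductions may be infinite. We
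take the latter to be standard Borel spaces, and all maps to be measurable, so
that conditional distributions exist. The letter $\mu$ denotes a conditional
probability mass function, identified by its arguments. For example,
$\mu(w_{\A}|y_j)$ is the probability that $W_{\A}=w_{\A}$ given $Y_j=y_j$. It
equals $1$ when $\A=\emptyset$.

The limits superior and inferior in probability \cite{HAN} are characterized by
the following equivalences, for real $a$:
\begin{align*}
 \plimsupn T_n\leq a
 &\iff \Prob(T_n>a+\e)\to0\ \text{for every}\ \e>0,\\
 \pliminfn T_n\geq a
 &\iff \Prob(T_n<a-\e)\to0\ \text{for every}\ \e>0.
\end{align*}
The spectral conditional sup- and inf-entropy rates are
\begin{equation*}
 \oH(\UU|\VV)\equiv\plimsupn\frac1n\log\frac1{\mu(U^n|V^n)},
 \qquad
 \uH(\UU|\VV)\equiv\pliminfn\frac1n\log\frac1{\mu(U^n|V^n)}.
\end{equation*}
Both lie in $[0,\infty]$.

\section{Rate-Distortion Regions of the Unified Network}
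\label{sec:regions}

We recall the setting of \cite[Section III]{M24}. Encoder $i\in\I$ observes
$X_i^n$. Decoder $j\in\J$ observes $Y_j^n$ and the codewords with indices in
$\I_j\subset\I$. It outputs the reproductions with indices in $\K_j$, where
$\{\K_j\}_{j\in\J}$ partitions $\K$. Reproduction $k$ is judged by a distortion
measure $d_k^{(n)}:\X_{\I}^n\times\Y_{\J}^n\times\Z_k^n\to[0,\infty)$. Rates
$R_i$ and distortion levels $D_k$ are nonnegative real numbers.

\subsection{Operational Definition}

\begin{df}
A code of block length $n$ consists of finite sets $\M_i^{(n)}$ and
deterministic maps $\varphi_i^{(n)}:\X_i^n\to\M_i^{(n)}$ and
$\psi_k^{(n)}:\M_{\I_j}^{(n)}\times\Y_j^n\to\Z_k^n$, for $i\in\I$, $j\in\J$, and
$k\in\K_j$. Its reproductions are
$\hZ_k^n\equiv\psi_k^{(n)}(\{\varphi_i^{(n)}(X_i^n)\}_{i\in\I_j},Y_j^n)$.
A pair $(R_{\I},D_{\K})$ is {\em achievable} if some sequence of codes satisfies
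\begin{equation}
 \limsup_{n\to\infty}\frac1n\log|\M_i^{(n)}|\leq R_i,
 \qquad
 \plimsupn d_k^{(n)}(X_{\I}^n,Y_{\J}^n,\hZ_k^n)\leq D_k
 \label{eq:op}
\end{equation}
for all $i$ and $k$. The closure of the set of achievable pairs is $\ROP$.
\end{df}

\subsection{Regions Based on Distributed Source Coding}

Consider auxiliary general sources $(\WW_{\I},\ZZ_{\K})$ such that, for all $n$,
$i\in\I$, $j\in\J$, and $k\in\K$,
\begin{gather}
 (W^n_{\I\setminus\{i\}},X^n_{\I\setminus\{i\}},Y^n_{\J})
 \markov X_i^n\markov W_i^n,
 \label{eq:markov-dsc}\\
 (W^n_{\I\setminus\I_j},X^n_{\I},Y^n_{\J\setminus\{j\}},Z^n_{\K\setminus\K_j})
 \markov(W^n_{\I_j},Y^n_j)\markov Z^n_{\K_j},
 \label{eq:markov-dec}\\
 \plimsupn d_k^{(n)}(X_{\I}^n,Y_{\J}^n,Z_k^n)\leq D_k.
 \label{eq:dist}
\end{gather}

\begin{df}
The region $\RIT$ consists of the pairs $(R_{\I},D_{\K})$ for which some
$(\WW_{\I},\ZZ_{\K})$ satisfies (\ref{eq:markov-dsc})--(\ref{eq:dist}) and
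\begin{equation}
 \sum_{i\in\A}R_i\geq
 \oH(\WW_{\A}|\WW_{\I_j\setminus\A},\YY_j)-\sum_{i\in\A}\uH(\WW_i|\XX_i)
 \quad\text{for all}\ j\in\J,\ \emptyset\neq\A\subset\I_j.
 \label{eq:it}
\end{equation}
An inequality whose right side has the undefined form $\infty-\infty$ is counted
as not satisfied.
\end{df}

\begin{df}
The region $\RDSC$ consists of the pairs $(R_{\I},D_{\K})$ for which some
$(\WW_{\I},\ZZ_{\K})$ and real numbers $r_{\I}$ satisfy
(\ref{eq:markov-dsc})--(\ref{eq:dist}) and
\begin{alignat}{2}
 0\leq r_i&\leq\uH(\WW_i|\XX_i)
 &\quad&\text{for all}\ i\in\I,
 \label{eq:r-dsc}\\
 \sum_{i\in\A}[r_i+R_i]&\geq\oH(\WW_{\A}|\WW_{\I_j\setminus\A},\YY_j)
 &\quad&\text{for all}\ j\in\J,\ \emptyset\neq\A\subset\I_j.
 \label{eq:r+R}
\end{alignat}
\end{df}

\subsection{Region Based on Multiple Description Coding}

Let $\fS$ be a partition of $\I$ into {\em groups}, such that the encoders of a
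group $\cS$ all observe the same source, denoted by $\XX_{\cS}$.

\begin{df}
The region $\RMDC$ is defined as $\RDSC$ is, with (\ref{eq:markov-dsc}) and
(\ref{eq:r-dsc}) replaced by
\begin{gather}
 (W^n_{\I\setminus\cS},X^n_{\I\setminus\cS},Y^n_{\J})
 \markov X_{\cS}^n\markov W_{\cS}^n
 \quad\text{for all}\ n\ \text{and}\ \cS\in\fS,
 \label{eq:markov-mdc}\\
 0\leq\sum_{i\in\A}r_i\leq\uH(\WW_{\A}|\XX_{\cS})
 \quad\text{for all}\ \cS\in\fS,\ \emptyset\neq\A\subset\cS.
 \label{eq:r-mdc}
\end{gather}
\end{df}

By the chain rule, (\ref{eq:markov-mdc}) is equivalent to the factorization
\begin{equation}
 \mu(w_{\I}|x_{\I},y_{\J})=\prod_{\cS\in\fS}\mu(w_{\cS}|x_{\cS})
 \label{eq:product}
\end{equation}
at every block length, and (\ref{eq:markov-dsc}) is equivalent to the same
factorization over singletons. Likewise, (\ref{eq:markov-dec}) says that, given
$(W^n_{\I},X^n_{\I},Y^n_{\J})$, the variables $Z^n_{\K_j}$, $j\in\J$, are
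independent, and the law of each depends only on $(W^n_{\I_j},Y^n_j)$.

\subsection{Main Theorem}

\begin{thm}[{\cite[Theorem 1]{M24}}]
\label{thm:main}
Let $(\XX_{\I},\YY_{\J})$ be arbitrary general correlated sources, with
alphabets as in Section \ref{sec:notation}. Then
\begin{equation*}
 \ROP=\RIT=\RDSC=\RMDC.
\end{equation*}
The same holds if, in the last three regions, each $Z^n_{\K_j}$ is required to
be a function of $(W^n_{\I_j},Y^n_j)$.
\end{thm}
\begin{IEEEproof}
There are four steps.
\begin{itemize}
 \item $\RIT=\RDSC$. Conditions (\ref{eq:r-dsc}) and (\ref{eq:r+R}) clearly
 imply (\ref{eq:it}). Conversely, if (\ref{eq:it}) holds, the sup-entropy rates
 in it are bounded by some real $L\geq0$. Put
 $r_i\equiv\min\{\uH(\WW_i|\XX_i),L\}$. Then (\ref{eq:r-dsc}) holds. Inequality
 (\ref{eq:r+R}) is trivial if $r_i=L$ for some $i\in\A$, and otherwise it is
 (\ref{eq:it}).
 \item $\ROP\subset\RDSC$; see Section \ref{sec:converse}.
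 \item $\RDSC\subset\RMDC$; see Section \ref{sec:inclusion}.
 \item $\RMDC\subset\ROP$; see Sections \ref{sec:code} and \ref{sec:proof}.
\end{itemize}
The second step produces deterministic reproductions, the first and third leave
$(\WW_{\I},\ZZ_{\K})$ unchanged, and the fourth allows arbitrary ones. This
proves the last assertion too.
\end{IEEEproof}

\section{Proof of Converse}
\label{sec:converse}

Let $(R_{\I},D_{\K})\in\ROP$. This pair is itself achievable. Indeed, it is a
limit of achievable pairs, so there are $n_1<n_2<\cdots$ such that for each
$n\geq n_m$ some code has rates at most $R_i+1/m$ and exceeds each distortion
level $D_k+1/m$ with probability at most $1/m$. Using these codes for
$n_m\leq n<n_{m+1}$ gives (\ref{eq:op}).

For this sequence of codes put $W_i^n\equiv\varphi_i^{(n)}(X_i^n)$,
$Z_k^n\equiv\hZ_k^n$, and $r_i\equiv0$. Then
(\ref{eq:markov-dsc})--(\ref{eq:dist}) and (\ref{eq:r-dsc}) hold. Since
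$W_{\A}^n$ takes at most $|\M_{\A}^{(n)}|$ values,
\begin{equation*}
 \Prob\left(\mu(W^n_{\A}|W^n_{\I_j\setminus\A},Y_j^n)
 <\frac{2^{-n\e}}{|\M_{\A}^{(n)}|}\right)\leq2^{-n\e}
\end{equation*}
for every $\e>0$. Together with (\ref{eq:op}), this gives
$\oH(\WW_{\A}|\WW_{\I_j\setminus\A},\YY_j)\leq\sum_{i\in\A}R_i$, which is
(\ref{eq:r+R}).
\hfill\IEEEQED

\section{Proof of $\RDSC\subset\RMDC$}
\label{sec:inclusion}

Keep the same $(\WW_{\I},\ZZ_{\K})$ and $r_{\I}$. The factorization over
singletons gives, for $\A\subset\cS\in\fS$,
\begin{equation*}
 \mu(W^n_{\A}|X^n_{\cS})=\prod_{i\in\A}\mu(W_i^n|X_i^n).
\end{equation*}
The case $\A=\cS$ yields (\ref{eq:product}), and hence (\ref{eq:markov-mdc}).
By (\ref{eq:r-dsc}), for every $\e>0$ the $i$-th factor is at most
$2^{-n[r_i-\e]}$ with probability tending to one. Multiplying these bounds gives
(\ref{eq:r-mdc}). The other conditions are common to the two regions.
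\hfill\IEEEQED

\section{Code Construction}
\label{sec:code}

Fix the block length and drop it from the notation. Let $(W_{\I},Z_{\K})$
satisfy (\ref{eq:markov-dec}) and (\ref{eq:markov-mdc}). For each $i\in\I$ take
nonempty finite sets $\C_i$ and $\M_i$, and choose
\begin{equation*}
 F_i:\W_i\to\C_i,\qquad G_i:\W_i\to\M_i,\qquad C_i\in\C_i
\end{equation*}
uniformly at random, independently of each other and of the sources. Of the two
random functions we use only that they are $2$-universal \cite{CW79}: two
distinct points collide with probability at most $1/|\C_i|$ under $F_i$, and at
most $1/|\M_i|$ under $G_i$.

A constrained-random number generator \cite{CRNG} draws from a given
distribution conditioned on a constraint. We let it return a fixed default value
when the constraint has probability zero. The code uses the following draws.
\begin{itemize}
 \item {\em Encoders.} On observing $x_{\cS}$, group $\cS$ draws $w_{\cS}$ from
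 $\mu(\cdot|x_{\cS})$ conditioned on $F_i(w_i)=C_i$ for all $i\in\cS$. Encoder
 $i$ sends $m_i\equiv G_i(w_i)$.
 \item {\em Decoders.} On observing $(m_{\I_j},y_j)$, decoder $j$ draws
 $\widehat{w}_{\I_j}$ from $\mu(\cdot|y_j)$ conditioned on
 $F_i(\widehat{w}_i)=C_i$ and $G_i(\widehat{w}_i)=m_i$ for all $i\in\I_j$. It
 then draws $\hZ_{\K_j}$ from the law of $Z_{\K_j}$ given
 $(W_{\I_j},Y_j)=(\widehat{w}_{\I_j},y_j)$.
\end{itemize}
Any probability kernel into a standard Borel space can be realized as a
measurable function of its input and a uniform seed in $[0,1]$
\cite[Lemma 3.22]{KAL}. Give each draw its own independent seed. The encoders of
a group have the same source and use the same seed, so each of them can compute
the group's draw alone. Thus every value of $(F_{\I},G_{\I},C_{\I})$ and the
seeds defines a deterministic code.

\begin{thm}
\label{thm:oneshot}
Let $(W_{\I},Z_{\K})$ satisfy (\ref{eq:markov-dec}) and (\ref{eq:markov-mdc}),
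with $\W_{\I}$ finite, and put
\begin{align*}
 \sigma_{\cS}&\equiv\sum_{\emptyset\neq\A\subset\cS}
 \mu(W_{\A}|X_{\cS})\prod_{i\in\A}[|\C_i|-1],
 &
 \tau_j&\equiv\sum_{\emptyset\neq\A\subset\I_j}
 \frac1{\mu(W_{\A}|W_{\I_j\setminus\A},Y_j)\,|\C_{\A}||\M_{\A}|}.
\end{align*}
For every measurable $\D\subset\X_{\I}\times\Y_{\J}\times\Z_{\K}$, one of the
deterministic codes above satisfies
\begin{equation}
 \Prob\left((X_{\I},Y_{\J},\hZ_{\K})\in\D\right)
 \geq
 E\left[\frac{\chi((X_{\I},Y_{\J},Z_{\K})\in\D)}
 {\prod_{\cS\in\fS}[1+\sigma_{\cS}]\prod_{j\in\J}[1+\tau_j]}\right].
 \label{eq:oneshot}
\end{equation}
\end{thm}

We now deduce $\RMDC\subset\ROP$. Let $(R_{\I},D_{\K})\in\RMDC$, with auxiliary
sources $(\WW_{\I},\ZZ_{\K})$ and numbers $r_{\I}$, and let $\e>0$. At block
length $n$, apply Theorem \ref{thm:oneshot} with
\begin{equation*}
 |\C_i|\equiv\lceil2^{n[r_i-\e]}\rceil,\qquad
 |\M_i|\equiv\lceil2^{n[R_i+2\e]}\rceil,\qquad
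 \D\equiv\{d_k^{(n)}\leq D_k+\e\ \text{for all}\ k\in\K\}.
\end{equation*}
Then $|\C_i|-1\leq2^{n[r_i-\e]}$ and $|\C_i||\M_i|\geq2^{n[r_i+R_i+\e]}$. By
(\ref{eq:dist}), (\ref{eq:r-mdc}), and (\ref{eq:r+R}), with probability tending
to one we have $(X^n_{\I},Y^n_{\J},Z^n_{\K})\in\D$ and
\begin{equation*}
 \mu(W^n_{\A}|X^n_{\cS})\leq2^{-n[\sum_{i\in\A}r_i-\e/2]},
 \qquad
 \mu(W^n_{\A}|W^n_{\I_j\setminus\A},Y^n_j)
 \geq2^{-n[\sum_{i\in\A}[r_i+R_i]+\e/2]}
\end{equation*}
for all nonempty $\A\subset\cS\in\fS$ and all nonempty $\A\subset\I_j$,
respectively. On this event every term of every $\sigma_{\cS}$ and $\tau_j$ is at
most $2^{-n\e/2}$. The number of terms does not depend on $n$, so the right side
of (\ref{eq:oneshot}) tends to one. Hence
$(\{R_i+2\e\}_{i\in\I},\{D_k+\e\}_{k\in\K})$ is achievable. Letting $\e\to0$
gives $(R_{\I},D_{\K})\in\ROP$.
\hfill\IEEEQED

\section{Proof of Theorem \ref{thm:oneshot}}
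\label{sec:proof}

Fix $(w_{\I},x_{\I},y_{\J})$ such that all $\mu(w_{\cS}|x_{\cS})$ and
$\mu(w_{\I_j}|y_j)$ are positive. The triple $(W_{\I},X_{\I},Y_{\J})$ has this
property almost surely. Let $p$ be the probability, over all the randomness of
the code, that on input $(x_{\I},y_{\J})$ every group $\cS$ draws $w_{\cS}$ and
every decoder $j$ draws $w_{\I_j}$. Define the normalized masses of the bins
containing $w_{\I}$ by
\begin{align*}
 U_{\cS}&\equiv|\C_{\cS}|\sum_{w'_{\cS}}\mu(w'_{\cS}|x_{\cS})
 \prod_{i\in\cS}\chi(F_i(w'_i)=F_i(w_i)),\\
 V_j&\equiv\sum_{w'_{\I_j}}\frac{\mu(w'_{\I_j}|y_j)}{\mu(w_{\I_j}|y_j)}
 \prod_{i\in\I_j}\chi(F_i(w'_i)=F_i(w_i),\,G_i(w'_i)=G_i(w_i)).
\end{align*}
They are positive functions of $(F_{\I},G_{\I})$.

Given $(F_{\I},G_{\I})$, the event that $C_i=F_i(w_i)$ for all $i\in\I$ has
probability $1/|\C_{\I}|$. On this event group $\cS$ draws $w_{\cS}$ with
probability $|\C_{\cS}|\,\mu(w_{\cS}|x_{\cS})/U_{\cS}$. If all groups do so,
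decoder $j$ draws $w_{\I_j}$ with probability $1/V_j$. Since
$\prod_{\cS}|\C_{\cS}|=|\C_{\I}|$, the factorization (\ref{eq:product}) gives
\begin{equation}
 p\geq\mu(w_{\I}|x_{\I},y_{\J})\,
 E\left[\frac1{\prod_{\cS}U_{\cS}\prod_jV_j}\right]
 \geq\frac{\mu(w_{\I}|x_{\I},y_{\J})}{\prod_{\cS}E[U_{\cS}]\prod_jE[V_j]}.
 \label{eq:jensen}
\end{equation}
The second step is Jensen's inequality for
$1/(t_1\cdots t_m)=\exp(-\sum_l\ln t_l)$, which is convex on $(0,\infty)^m$. It
requires no independence among the $U_{\cS}$ and $V_j$.

It remains to bound the means. By $2$-universality,
\begin{align}
 |\C_i|\,\Prob(F_i(w'_i)=F_i(w_i))
 &\leq1+[|\C_i|-1]\,\chi(w'_i=w_i),
 \label{eq:coll-enc}\\
 \Prob(F_i(w'_i)=F_i(w_i),\,G_i(w'_i)=G_i(w_i))
 &\leq\chi(w'_i=w_i)+\frac1{|\C_i||\M_i|}.
 \label{eq:coll-dec}
\end{align}
Use independence over $i$, insert these bounds, and multiply out. In each
resulting term the indicators fix some coordinates of $w'$, and summing over the
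other coordinates leaves a marginal probability. Thus
\begin{align*}
 E[U_{\cS}]
 &\leq\sum_{\A\subset\cS}\mu(w_{\A}|x_{\cS})\prod_{i\in\A}[|\C_i|-1]
 =1+\sigma_{\cS},\\
 E[V_j]
 &\leq\sum_{\A\subset\I_j}
 \frac{\mu(w_{\I_j\setminus\A}|y_j)}{\mu(w_{\I_j}|y_j)\,|\C_{\A}||\M_{\A}|}
 =1+\tau_j,
\end{align*}
where $\sigma_{\cS}$ and $\tau_j$ are evaluated at $(w_{\I},x_{\I},y_{\J})$, and
in both lines the term $1$ comes from $\A=\emptyset$. Therefore
\begin{equation}
 p\geq\frac{\mu(w_{\I}|x_{\I},y_{\J})}
 {\prod_{\cS}[1+\sigma_{\cS}]\prod_j[1+\tau_j]}.
 \label{eq:pointwise}
\end{equation}

The events defining $p$ are disjoint for different $w_{\I}$. Given such an
event, $\hZ_{\K}$ has, by (\ref{eq:markov-dec}), the law of $Z_{\K}$ given
$(W_{\I},X_{\I},Y_{\J})=(w_{\I},x_{\I},y_{\J})$. Multiply (\ref{eq:pointwise})
by the probability that $(x_{\I},y_{\J},Z_{\K})\in\D$ under this law, sum over
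$w_{\I}$, and integrate over $(x_{\I},y_{\J})$. This proves (\ref{eq:oneshot})
with its left side averaged over $(F_{\I},G_{\I},C_{\I})$ and the seeds. Some
value of these variables does at least as well as the average.
\hfill\IEEEQED

\appendices
\section{Ensembles with the $(\alpha,\beta)$-Hash Property}

The codes of \cite{M24} may also use sparse matrices, which need not be
$2$-universal. The same proof covers them. A random function $F$ into $\C$ has
the {\em $(\alpha,\beta)$-hash property} \cite{CRNG} if, for every $w$, those
probabilities $\Prob(F(w')=F(w))$, $w'\neq w$, that exceed $\alpha/|\C|$ sum to
at most $\beta$. Call the corresponding points $w'$ {\em exceptional} for $w$.

Suppose that all $F_i$ and $G_i$ have this property with $\alpha\geq1$ and
$\beta<1$, and put $a\equiv\alpha/[1-\beta]$. Restrict the first expectation in
(\ref{eq:jensen}) to the event that, under each of these $2|\I|$ functions, $w_i$
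collides with none of its exceptional points. By the union bound and
independence, this event has probability at least $[1-\beta]^{2|\I|}$.
Conditioned on it, the functions are still independent, and (\ref{eq:coll-enc})
and (\ref{eq:coll-dec}) hold with their right sides multiplied by $a$ and $a^2$,
respectively. Applying Jensen's inequality to the conditional law, we obtain
(\ref{eq:oneshot}) with its right side multiplied by
\begin{equation*}
 [1-\beta]^{2|\I|}\,a^{-|\I|-2\sum_{j\in\J}|\I_j|}.
\end{equation*}
This factor tends to one when $\alpha\to1$ and $\beta\to0$, as is the case for
the sparse-matrix ensembles of \cite{HASH-BC}. Now take $|\C_i|=2^{nr_i}$ and
$|\M_i|=2^{nR_i}$, and assume that the entropy bounds in (\ref{eq:r-mdc}) and
(\ref{eq:r+R}) are strict. Then all $\sigma_{\cS}$ and $\tau_j$ tend to zero in
probability, as in Section \ref{sec:code}. This recovers \cite[Theorem 3]{M24}.

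\end{document}
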